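# A Conditional Polynomial Lower Bound for Interior Point Algorithms over a Single p-Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over ice cream cones, the iteration count of primal–dual interior point methods does not depend on the dimensions of the cones. We ask whether this is possible over $p$-cones, for a fixed rational $p>2$. We give a polynomial size reduction from evaluating reversible circuits with $T$ gates and $\log T\log\log T$ wires to rough optimization over one $p$-cone of order $k$.

Assume that these circuits cannot be evaluated with polynomial work in parallel time $T^{1-\Omega(1)}$. Then every method with parallelizable iterations needs more than $k^{(p-2)/(5p-2)-\eta}$ of them to halve the duality gap from the central path, for every $\eta>0$ and infinitely many $k$. If the evaluation problem is merely outside NC, then so is approximating $\ell_p$ regression within the factor $k^{(p-2)/(4p)-\eta}$.

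With no assumption, the construction also gives $n$-dimensional subspaces of $L_p$ that no operator of polynomial rank and norm below $n^{(p-2)/(4p)-\eta}$ can fix pointwise.

## 1 Introduction

For an interior point method, an ice cream cone of any dimension counts about as much as one linear inequality. A problem with $n$ such cones takes $O(\sqrt n\log(1/\epsilon))$ iterations [NN94]. Adler and Alizadeh [AA95] approached this bound by applying Newton's method directly to the complementarity conditions. They showed that one step from the central path removes a fraction $1/\sqrt{2n}$ of the duality gap, and Monteiro and Tsuchiya [MT00] completed the analysis. Adler and Alizadeh also derived the corresponding equations for $p$-cones. They left the complexity of that case open, and noted that even one such cone is a nontrivial problem.

Polynomial algorithms for $p$-cones are known [NN94, XY00], but their iteration counts grow with the dimension. The one-cone problem has been studied mostly as $\ell_p$ regression. With $k$ unknowns, and ignoring logarithms, Bubeck et al. [BCLL18] solve it with $k^{1/2-1/p}$ linear systems. Adil et al. [AKPS19] need $k^{(p-2)/(3p-2)}$; see also [ENV25].

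On the negative side, [BCLL18] proves that sign-symmetric self-concordant barriers for the $\ell_p$ ball have nearly linear parameter. This limits only the methods built on such barriers. Linear programming is P-hard [DLR79], and hard to approximate even over a fixed polyhedron [KRR16]. Those reductions use one-sided inequalities, which a single $p$-cone does not provide.

In this work we look for a lower bound that is a fixed power of $k$ and does not depend on how the search direction is chosen. We require only that an iteration be computable in polylogarithmic parallel time, as the solution of a linear system is [Csa76]. Some assumption is then unavoidable, since if $\mathrm P=\mathrm{NC}$ one iteration could do everything. Ours concerns *narrow* reversible circuits, which have $T$ gates and at most $\log T\log\log T$ wires.

Put $\kappa=1/2-1/p$. For rational $p>2$ and every small $\eta>0$ we obtain the following.

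| Task over one $p$-cone of order $k$ | Attainable | Excluded |
|---|---|---|
| Fraction of the gap removed in one iteration from the central point of Section 2.1 | $\frac12k^{-\kappa/2}$ | $k^{-\kappa/4+\eta}$ |
| Approximation factor for regression in NC | $k^{\kappa}$ | $k^{\kappa/2-\eta}$ |
| Iterations for regression within a factor of 2 | $\tilde O(k^{(p-2)/(3p-2)})$ linear systems | $k^{(p-2)/(5p-2)-\eta}$ |

The first two exclusions assume that evaluating narrow circuits is not in NC. The third assumes that it cannot be done with polynomial work in parallel time $T^{1-\Omega(1)}$, and it applies to halving the duality gap as well. In each row the two exponents differ by a factor of at most two, apart from $\eta$. We do not close these gaps.

The reduction behind the table is unconditional. It writes the history of a computation as a block bidiagonal linear system, as in [HHL09], and runs the computation forward and backward, as in [Ben73]. The difficulty is to meet two demands at once. A vector with $k$ entries must hold many more than $\log k$ bits of memory, since otherwise all states could be tabulated in parallel. Yet every memory access must have an error that is a fixed negative power of $k$.

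We store the memory in the coefficients of a quadratic form over a finite field. The near orthogonality of quadratic characters is familiar from compressed sensing [CHJ10]. The new point is to place the monomials on a Ruzsa–Szemerédi graph [RS78, FLN+02, GKK12]. Each of an unbounded number of memory words can then use almost half of the same set of variables.

**Notation:**

Vectors are set in boldface. Throughout, $2<p<\infty$ is fixed, $1/p+1/q=1$, and

$$\kappa\stackrel{\text{def}}{=}\frac12-\frac1p .$$

For $\mathbf x=(x_0,\overline{\mathbf x})\in\Re^{k+1}$ we write $\mathbf x\ge_p\mathbf 0$ if $x_0\ge\|\overline{\mathbf x}\|_p$. These vectors form the $p$-cone of *order* $k$, whose polar is the $q$-cone. We put $\mathbf u\stackrel{\text{def}}{=}(1,0,\dots,0)^T$. Logarithms are to base 2.

A task has *parallel time* $D$ if it is performed by Boolean circuits of bounded fan-in, polynomial size and depth $O(D)$. It is in NC if $D$ is polylogarithmic. Circuit families may be read as logspace uniform throughout, or as nonuniform throughout. Functions computable in logarithmic space are in NC [Bor77].

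## 2 Problems with one cone

### 2.1 Centered pairs

Let $A$ have full row rank, $k+1$ columns, and integer entries of absolute value at most $k$. The *centered pair* of order $k$ defined by $A$ is

$$\begin{array}{ll}\min&\mathbf u^T\mathbf x\\ \text{s.t.}&A\mathbf x=A\mathbf u\\ &\mathbf x\ge_p\mathbf 0\end{array}\qquad\qquad\begin{array}{ll}\max&(A\mathbf u)^T\mathbf y\\ \text{s.t.}&A^T\mathbf y+\mathbf z=\mathbf u\\ &\mathbf z\ge_q\mathbf 0.\end{array}\tag{1}$$

The central path of [AA95] is given by feasibility together with

$$\mathbf x^T\mathbf z=\mu,\qquad z_0|x_j|^{p-1}=x_0^{p-1}|z_j|\quad\text{for }j=1,\dots,k.$$

Thus $\mathbf x=\mathbf z=\mathbf u$ is strictly feasible and lies exactly on the path, with duality gap 1. Any feasible $\mathbf x,\mathbf z$ satisfy $(\mathbf x-\mathbf u)^T(\mathbf z-\mathbf u)=0$, so their gap is

$$\mathbf x^T\mathbf z=x_0+z_0-1.\tag{2}$$

We first record what one linear system can do.

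**Lemma 2.1** *Let $\Delta\mathbf x$ be the orthogonal projection of $\mathbf u$ on the kernel of $A$, and let $\Delta\mathbf z=\mathbf u-\Delta\mathbf x$. Suitable primal and dual steps from $\mathbf u$ along $-\Delta\mathbf x$ and $-\Delta\mathbf z$ give a feasible pair with gap at most $1-1/(1+k^{\kappa/2})$.*

**Proof:** Let $t=\mathbf u^T\Delta\mathbf x=\|\Delta\mathbf x\|_2^2$. If $t$ is 0 or 1, a full step gives gap zero. Otherwise put $\rho=\sqrt{(1-t)/t}$ and

$$\mathbf x=\mathbf u-\frac{\Delta\mathbf x}{t(1+\rho)},\qquad \mathbf z=\mathbf u-\frac{\rho\,\Delta\mathbf z}{(1-t)(\rho+k^\kappa)}.$$

Both $\overline{\Delta\mathbf x}$ and $\overline{\Delta\mathbf z}$ have Euclidean length $\sqrt{t(1-t)}$. Hence

$$\|\overline{\mathbf x}\|_p\le\|\overline{\mathbf x}\|_2=x_0,\qquad \|\overline{\mathbf z}\|_q\le k^\kappa\|\overline{\mathbf z}\|_2=z_0.$$

By (2) the gap is

$$1-\frac1{1+\rho}-\frac{\rho}{\rho+k^\kappa}.\tag{3}$$

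The first fraction is at least $1/(1+k^{\kappa/2})$ when $\rho\le k^{\kappa/2}$, and the second is otherwise. ■

For the ice cream cone the same calculation applies with $\kappa=0$, and (3) vanishes. There one projection solves the problem.

### 2.2 Regression

By *$\ell_p$ regression* we mean finding the value $\min\{\|\mathbf x\|_p:A\mathbf x=\mathbf b\}$. Here $\mathbf x\in\Re^k$, the matrix $A$ has full row rank, and all data are $0$ or $\pm1$. We define $\ell_q$ regression in the same way. To approximate within a factor $\Phi$ is to return a number between the optimum and $\Phi$ times the optimum. The least squares solution gives $\Phi=k^\kappa$ for both norms.

Let $G$ be a matrix whose numbers of rows and columns add up to $k$, and let $\mathbf d\ne\mathbf 0$. By duality of norms,

$$\nu\stackrel{\text{def}}{=}\min_{\mathbf f}\|(\mathbf f,\ \mathbf d-G\mathbf f)\|_q=\max_{\mathbf w\neq\mathbf 0}\frac{\mathbf d^T\mathbf w}{\|(G^T\mathbf w,\ \mathbf w)\|_p}.\tag{4}$$

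Suppose the entries of $G$ and $\mathbf d$ are $0$ or $\pm1$. Then $\nu$ is the value of an $\ell_q$ regression with matrix $[G\ \ I]$. Likewise

$$1/\nu=\min\{\|(\mathbf v,\mathbf w)\|_p:\ \mathbf v=G^T\mathbf w,\ \mathbf d^T\mathbf w=1\}$$

is the value of an $\ell_p$ regression. Both have $k$ unknowns.

For an integer $1\le\tau\le k$ we also get a centered pair of order $k$. Its primal variable is $\mathbf x=(x_0,\mathbf v,\mathbf w)$, and its equations are

$$\mathbf v-G^T\mathbf w=\mathbf 0,\qquad \tau x_0+\mathbf d^T\mathbf w=\tau.\tag{5}$$

**Lemma 2.2** *Let $g>2$, and let $\mathbf x,\mathbf z$ be feasible for the centered pair (5) with gap at most $1-2/g$.*

*i. If $\nu\le\tau/g$, then $x_0>1-1/g$.*

*ii. If $\nu\ge g\tau$, then $x_0<1-1/g$.*

**Proof:** By (4), every feasible $\mathbf x$ satisfies $\tau(1-x_0)=\mathbf d^T\mathbf w\le\nu x_0$. A multiple of a maximizer in (4) gives equality. So the primal optimum is $\tau/(\tau+\nu)$.

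In case i the optimum exceeds $1-1/g$. In case ii it is below $1/g$, and by weak duality $x_0$ exceeds it by at most the gap. ■

### 2.3 Narrow reversible circuits

A *reversible circuit* acts on $S$ wires, each holding one bit. A gate adds to one wire, modulo 2, a Boolean function of two other wires. Negation, controlled negation and the Toffoli gate are examples, and every gate is its own inverse.

A circuit with $T$ gates is *narrow* if $S\le\log T\log\log T$. The problem NARROW is to find the final bit on the first wire, given a narrow circuit and the initial bits. We consider two assumptions, of which the second implies the first.

1. **Assumption N.** NARROW is not in NC.
2. **Assumption S.** There is no $\eta>0$ for which NARROW has parallel time $T^{1-\eta}$.

One can evaluate the gates one after another. One can also tabulate all $2^S$ states and compose the tables in parallel, but that takes about $T^{\log\log T}$ work. Assumption S says that polynomial work allows no polynomial speedup over the first method.

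It is an assumption of the kind used for iterated sequential functions in cryptography [BBBF18]. Since the state is short, it corresponds to nearly exponential security. Both assumptions imply $\mathrm P\not\subseteq\mathrm{NC}$, and we do not know how to derive either from it.

## 3 Lower bounds for primal-dual algorithms

### 3.1 Behavior from the central path

The following reduction is our main result. It uses no assumption.

**Theorem 3.1** *Fix a rational $p>2$ and $\eta>0$. Take an instance of NARROW with $T$ gates, where $T$ is sufficiently large, and an integer $\Gamma\ge1$. In space $O(\log(T\Gamma))$ one can compute a matrix $G$ and a vector $\mathbf d\neq\mathbf 0$, both with entries $0,\pm1$, and a positive integer $R$, such that:*

*i. the total number $k$ of rows and columns of $G$ satisfies*
$$\Gamma R\le k\le T\,(T\Gamma)^{2/\kappa+\eta};$$

*ii. $\nu\le R^{1/q}$ if the output bit is 1;*

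*iii. $\nu\ge\Gamma R^{1/q}$ if the output bit is 0.*

We prove it in Sections 3.2–3.4. First we draw the consequences.

**Theorem 3.2** *Fix a rational $p>2$ and $0<\eta<\kappa/4$.*

*1. Under Assumption N, neither of the following tasks is in NC:*

- *approximating $\ell_p$ regression, or $\ell_q$ regression, within the factor $k^{\kappa/2-\eta}$;*
- *finding feasible points of a centered pair with gap at most $1-k^{-\kappa/4+\eta}$.*

*2. Under Assumption S, neither of the following tasks has parallel time $k^{(p-2)/(5p-2)-\eta}$:*

- *approximating $\ell_p$ regression, or $\ell_q$ regression, within the factor 2;*
- *finding feasible points of a centered pair with gap at most $1/2$.*

**Proof:** Apply Theorem 3.1 with a small $\eta_1$ in place of $\eta$, and with $\Gamma=2g^2$ for an integer $g>2$. Put $\tau=g\lceil R^{1/q}\rceil$, so that $\tau\le\Gamma R\le k$. Then $\nu\le\tau/g$ if the output is 1, and $\nu\ge g\tau$ if it is 0.

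The output can therefore be read from any approximation of $\nu$ or $1/\nu$ within a factor less than $g^2$. By Lemma 2.2 it can also be read from any feasible points of (5) with gap at most $1-2/g$. When $g$ is polynomial in $T$, the reduction and the final comparison are in NC.

1. Choose $\eta_1$ so small that
$$(4/\kappa+3\eta_1)(\kappa/2-\eta)<2\quad\text{and}\quad(4/\kappa+3\eta_1)(\kappa/4-\eta)<1.$$
Let $g=T^a$. For a large enough constant integer $a$ we have $k\le g^{4/\kappa+3\eta_1}$. Hence, for large $T$,
$$k^{\kappa/2-\eta}<g^2\quad\text{and}\quad k^{-\kappa/4+\eta}\ge2/g.$$
If either task were in NC, then NARROW would be too.

2. Let $g=4$. Then $k=O(T^{1+2/\kappa+\eta_1})$, and
$$1+\frac2\kappa=\frac{5p-2}{p-2}.$$
For small $\eta_1$ this gives $k^{(p-2)/(5p-2)-\eta}=O(T^{1-\eta'})$ with some $\eta'>0$. So the stated parallel time for either task would contradict Assumption S. ■

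Call an iterative method *parallelizable* if it stores polynomially many bits, and if its initialization, each of its iterations and its output step are in NC. One iteration may solve polynomially many linear systems and try polynomially many step lengths. The method need not use a barrier or stay near the central path.

**Corollary 3.1** *Fix a rational $p>2$ and a parallelizable method that finds feasible points of centered pairs with gap at most $1/2$. Under Assumption N, its number of iterations is not bounded by any power of $\log k$. Under Assumption S, for every $\eta>0$ and infinitely many $k$, it takes more than*

$$k^{\frac{p-2}{5p-2}-\eta}$$

*iterations on some centered pair of order $k$.*

**Proof:** If the number $I$ of iterations is polynomial in $k$, the whole method has parallel time $I\cdot(\log k)^{O(1)}$. Apply Theorem 3.2 with a smaller $\eta$. ■

In particular, under Assumption N no parallelizable method for $p$-cones has an iteration bound that depends only on $p$, the number of cones and the required reduction of the gap.

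### 3.2 Induced matchings

In this subsection and the next, $p>2$ may be any real number. We need a bipartite graph made of many induced matchings, each covering almost half of the vertices. The following is a modular version of the constructions in [FLN+02, GKK12].

Fix an integer $m>3/\kappa$, so that $m>6$. Let $r\ge m$ be a prime, and put

$$V\stackrel{\text{def}}{=}(\mathbb Z/2m\mathbb Z)^{mr},\qquad v=|V|,\qquad M=r^4,\qquad h=\frac{m-3}{2m}\,v.$$

**Lemma 3.1** *There are elements $e_1,\dots,e_M\in V$ and sets $I_1,\dots,I_M\subset V$ of size $h$ with the following property. If $J_j=I_j+e_j$, then*

$$a\in I_j\ \text{ and }\ i\ne j\quad\Longrightarrow\quad a+e_i\notin J_j.\tag{6}$$

**Proof:** Index the coordinates of $V$ by $\{1,\dots,m\}\times\mathbb F_r$. There are $M$ polynomials of degree at most 3 over $\mathbb F_r$. Let $e_j$ be the indicator vector of the graph of the $j^{th}$ polynomial on $\{1,\dots,m\}$. Then $\langle e_j,e_j\rangle=m$, while $\langle e_j,e_i\rangle\in\{0,1,2,3\}$ for $i\ne j$.

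Taking inner products modulo $2m$, define

$$I_j=\{a\in V:\ \langle e_j,a\rangle\in\{0,\dots,m-4\}\}.$$

The inner product takes each of its $2m$ values equally often, so $|I_j|=h$. On $J_j$ its values lie in $\{m,\dots,2m-4\}$. On $I_j+e_i$, for $i\neq j$, they lie in $\{0,\dots,m-1\}$. ■

We now fix the parameters in terms of a large integer $\ell$. Let $r$ be the largest prime for which $v=(2m)^{mr}\le\sqrt\ell$. By Bertrand's postulate, $r=\Theta(\log\ell)$.

Let $F$ be the field with $Q=2^{\lceil\ell/v\rceil}$ elements. Note that $Q\ge v$. Define

$$N\stackrel{\text{def}}{=}Q^v,\qquad \epsilon\stackrel{\text{def}}{=}N^{3/m-\kappa}.$$

Then

$$2^\ell\le N\le2^{\ell+\sqrt\ell}.\tag{7}$$

Since $2\kappa h=\kappa v-3\kappa v/m$ and $\kappa<1/2$, we also have

$$Q^{v/m-2\kappa h}\le\epsilon.\tag{8}$$

Let $\mathcal C\subset F^h$ be the Reed–Solomon code formed by the values, at $h$ distinct points, of the polynomials of degree less than $v/m$. It has $N^{1/m}$ elements, which we call *words*. A nonzero word has more than $h-v/m$ nonzero entries.

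A word holds $(\log N)/m$ bits, namely those of the coefficients of its polynomial. For large $\ell$, therefore, $M$ words hold

$$\frac{M\log N}{m}\ge\ell\log^3\ell\tag{9}$$

bits.

### 3.3 Quadratic characters

A *state* $\xi=(c_1,\dots,c_M;\zeta)$ consists of $M$ words and a register $\zeta\in\mathbb F_2^2$. We index the entries of $c_j$ by $I_j$, in lexicographic order.

Let $\chi:F\to\{\pm1\}$ be a nontrivial additive character, and let

$$\Omega=F^V\times F^V\times\mathbb F_2^2,\qquad|\Omega|=4N^2.$$

The state $\xi$ is represented by the vector $\boldsymbol\psi_\xi\in\{\pm1\}^\Omega$ with entries

$$\boldsymbol\psi_\xi(s,t,\rho)\stackrel{\text{def}}{=}(-1)^{\zeta\cdot\rho}\ \chi\Big(\sum_{i=1}^M\sum_{a\in I_i}c_i(a)\,s_a\,t_{a+e_i}\Big).\tag{10}$$

Fix $j$. The *inner* variables are $\rho$, the $s_a$ with $a\in I_j$, and the $t_b$ with $b\in J_j$. The remaining variables are *outer*. This splits $\Omega$ as $\Theta\times\Sigma$, where $\theta\in\Theta$ lists the outer values and $\sigma\in\Sigma$ the inner ones. The sizes $|\Sigma|=4Q^{2h}$ and $|\Theta|$ do not depend on $j$.

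A *label* is a triple $\lambda=(c,\zeta,\varphi)$. Here $c\in\mathcal C$, $\zeta\in\mathbb F_2^2$, and $\varphi$ is an $F$-linear form in the inner $s$ and $t$ variables. Put

$$\gamma_\lambda(\sigma)=(-1)^{\zeta\cdot\rho}\ \chi\Big(\sum_{a\in I_j}c(a)\,s_a\,t_{a+e_j}+\varphi(s,t)\Big),\qquad \beta(\lambda)=\frac1{|\Sigma|}\sum_{\sigma}\gamma_\lambda(\sigma).$$

The labels form a vector space over $\mathbb F_2$, and $\gamma_\lambda\gamma_{\lambda'}=\gamma_{\lambda+\lambda'}$.

**Lemma 3.2** *We have $\beta(0)=1$, and $\beta(\lambda)=0$ for every other label with $c=0$. Moreover*

$$\sum_{\lambda\ne0}|\beta(\lambda)|^p\le\epsilon^p.$$

**Proof:** Averaging over $\rho$ gives zero unless $\zeta=0$. When $\zeta=0$, the average is a product over $a\in I_j$ of factors

$$\frac1{Q^2}\sum_{s,t\in F}\chi\big(c(a)st+\alpha s+\alpha't\big),$$

where $\alpha$ and $\alpha'$ are the coefficients of $s_a$ and $t_{a+e_j}$ in $\varphi$.

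If $c(a)=0$, the factor is 1 for $\alpha=\alpha'=0$ and 0 otherwise. This proves the first assertion. If $c(a)\ne0$, summing over $s$ leaves exactly one value of $t$, so the factor is $\pm1/Q$.

Now let $c$ have $\omega>h-v/m$ nonzero entries. Exactly $Q^{2\omega}$ forms $\varphi$ give a nonzero average, and each of these averages has modulus $Q^{-\omega}$. So $c$ contributes $Q^{(2-p)\omega}=Q^{-2\kappa p\omega}$ to the sum. There are fewer than $Q^{v/m}$ nonzero words, and $1/p+2\kappa\le1$. Hence

$$\Big(\sum_{\lambda\ne0}|\beta(\lambda)|^p\Big)^{1/p}\le Q^{\,v/(mp)-2\kappa(h-v/m)}\le Q^{v/m-2\kappa h}.$$

By (8) this is at most $\epsilon$. ■

Let $D_j$ be the matrix with rows indexed by $(\theta,\sigma)\in\Omega$ and columns indexed by pairs $(\theta',\lambda)$. Its entry is $\gamma_\lambda(\sigma)$ if $\theta=\theta'$, and zero otherwise. It has $|\Omega||\mathcal C|$ columns.

The next lemma says that each $\boldsymbol\psi_\xi$ is a sparse combination of the columns of *every* $D_j$, and that $D_j^T$ nearly recovers the coefficients.

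**Lemma 3.3** *For every state $\xi$ and every $j$ there is a vector $\mathbf f_{j,\xi}$ with the following properties.*

*1. For each $\theta$ it has exactly one nonzero entry. This entry is a sign $\delta_\theta$, in a position $(\theta,(c_j,\zeta,\varphi_\theta))$. Neither $\delta_\theta$ nor $\varphi_\theta$ depends on $c_j$ or $\zeta$.*

*2. $D_j\mathbf f_{j,\xi}=\boldsymbol\psi_\xi$.*

*3. The vector*
$$\mathbf n_{j,\xi}\stackrel{\text{def}}{=}|\Sigma|^{-1}D_j^T\boldsymbol\psi_\xi-\mathbf f_{j,\xi}$$
*vanishes in all positions whose label has the word $c_j$. It satisfies $\|\mathbf n_{j,\xi}\|_p\le\epsilon|\Theta|^{1/p}$.*

**Proof:** By (6), a monomial $s_at_{a+e_i}$ with $i\ne j$ contains at most one inner variable. So for fixed $\theta$, the terms of (10) with $i\neq j$ add up to an affine function of the inner variables. Let $\varphi_\theta$ be its linear part, and let $\delta_\theta$ be the value of $\chi$ at its constant term. Both depend only on $\theta$ and the words $c_i$ with $i\ne j$.

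With $\lambda_\theta=(c_j,\zeta,\varphi_\theta)$ we get

$$\boldsymbol\psi_\xi(\theta,\sigma)=\delta_\theta\,\gamma_{\lambda_\theta}(\sigma).$$

This defines $\mathbf f_{j,\xi}$ and proves 1 and 2.

It also shows that the $(\theta,\lambda)$ entry of $|\Sigma|^{-1}D_j^T\boldsymbol\psi_\xi$ is $\delta_\theta\,\beta(\lambda+\lambda_\theta)$. Subtracting $\mathbf f_{j,\xi}$ removes the entry with $\lambda=\lambda_\theta$. Part 3 follows by applying Lemma 3.2 for each $\theta$. ■

### 3.4 Proof of Theorem 3.1

Choose $m>3/\kappa$ so large that

$$\frac{2+1/m}{\kappa-3/m}<\frac2\kappa+\eta.\tag{11}$$

Let $\ell$ be the least integer with $2^{\ell(\kappa-3/m)}\ge17T\Gamma$. By (7),

$$\epsilon\le\frac1{17T\Gamma}.\tag{12}$$

Since $\ell\ge\log T$, inequality (9) lets us assign each wire its own bit in one of the $M$ words. Let $\xi_0$ be the state that holds the initial bits, with all unused bits and the register equal to zero.

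**Moves.** A *move* on word $j$ consists of a permutation $\pi$ of $\mathcal C\times\mathbb F_2^2$ and a sign function on that set. It replaces $(c_j,\zeta)$ by $\pi(c_j,\zeta)$, and multiplies a running sign by the sign of $(c_j,\zeta)$.

A gate is carried out by five moves whose signs are all $+1$. The first two add the two control wires to the two register bits. The third adds the required function of the register to the target wire. The last two repeat the first two, which clears the register.

Carry out the $T$ gates in this way. Then make one move that leaves the state alone, and has sign $+1$ if the first wire holds 1 and sign $-1$ otherwise. Finally carry out the gates in reverse order. This takes $L=10T+1$ moves and ends in the state $\xi_0$.

Let $\xi_i$ be the state after $i$ moves, and let $\mathbf w_i$ be $\boldsymbol\psi_{\xi_i}$ multiplied by the running sign. Then

$$\mathbf w_L=\begin{cases}\ \ \mathbf w_0&\text{if the output is 1,}\\-\mathbf w_0&\text{if the output is 0.}\end{cases}\tag{13}$$

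Suppose that move $i$ acts on word $j$, and write $B_i=D_j$. Let $\Pi_i$ be the signed permutation matrix that applies this move to the part $(c,\zeta)$ of each column index of $B_i$, leaving $\theta$ and $\varphi$ unchanged. Let $\mathbf f_i$ be $\mathbf f_{j,\xi_{i-1}}$ multiplied by the running sign before the move.

By part 1 of Lemma 3.3, the vector $\Pi_i\mathbf f_i$ is $\mathbf f_{j,\xi_i}$ multiplied by the running sign after the move. Part 2 therefore gives

$$B_i\mathbf f_i=\mathbf w_{i-1},\qquad B_i\Pi_i\mathbf f_i=\mathbf w_i.\tag{14}$$

Since $\Pi_i^T\Pi_i=I$, we also have

$$B_i^T\mathbf w_{i-1}-\Pi_i^TB_i^T\mathbf w_i=\big(B_i^T\mathbf w_{i-1}-|\Sigma|\mathbf f_i\big)-\Pi_i^T\big(B_i^T\mathbf w_i-|\Sigma|\Pi_i\mathbf f_i\big).$$

Applying part 3 to both terms yields

$$\|B_i^T\mathbf w_{i-1}-\Pi_i^TB_i^T\mathbf w_i\|_p\le2\epsilon|\Sigma||\Theta|^{1/p}.\tag{15}$$

**The instance.** Put $R=L|\Theta|$ and

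$$G=\begin{pmatrix}B_1&&&\\-B_1\Pi_1&B_2&&\\&-B_2\Pi_2&\ddots&\\&&\ddots&B_L\\&&&-B_L\Pi_L\end{pmatrix},\qquad\mathbf d=\begin{pmatrix}\mathbf w_0\\\mathbf 0\\\vdots\\\mathbf 0\\-\mathbf w_0\end{pmatrix}.$$

The matrix depends only on the gates, and $\mathbf d$ only on the initial state. No intermediate state is needed to write them down.

A row or column index has $O(\ell)$ bits. The field $F$ can be found by exhaustive search in space $O(\ell)$, and the sets $I_j$ are explicit. Each nonzero entry of $G$ or $\mathbf d$ is obtained by applying at most one move to a label and then accumulating one sum in $F$. So the instance is computable in space $O(\ell)=O(\log(T\Gamma))$.

**Part i.** We have

$$k=L|\Omega||\mathcal C|+(L+1)|\Omega|\le132\,T\,N^{2+1/m}.$$

By (7) and the choice of $\ell$,

$$\log N\le(1+o(1))\,\frac{\log(T\Gamma)}{\kappa-3/m}\qquad\text{as }T\to\infty.$$

Together with (11), this gives the upper bound on $k$.

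Next, (8) and $|\Sigma|=4Q^{2h}$ imply

$$\epsilon\ge|\Sigma|^{-\kappa}.\tag{16}$$

Hence $\Gamma\le1/\epsilon\le|\Sigma|$, and so $\Gamma R\le L|\Omega|\le k$.

**Part ii.** Let $\mathbf f=(\mathbf f_1,\dots,\mathbf f_L)$. If the output is 1, then (13) and (14) give $G\mathbf f=\mathbf d$. The vector $\mathbf f$ has $R$ nonzero entries, all equal to $\pm1$. By (4), $\nu\le R^{1/q}$.

**Part iii.** Let $\mathbf w=(\mathbf w_0,\dots,\mathbf w_L)$. If the output is 0, then (13) gives

$$\mathbf d^T\mathbf w=2|\Sigma||\Theta|.$$

The blocks of $G^T\mathbf w$ are the vectors estimated in (15), so

$$\|G^T\mathbf w\|_p\le2\epsilon|\Sigma|R^{1/p}.$$

By (16), $\epsilon|\Sigma|\ge|\Sigma|^{1/2+1/p}\ge2|\Sigma|^{1/p}$. Therefore

$$\|\mathbf w\|_p=\big((L+1)|\Sigma||\Theta|\big)^{1/p}\le\epsilon|\Sigma|R^{1/p}.$$

Now use this $\mathbf w$ in (4). With (12) and $L\le11T$ we get

$$\nu\ge\frac{2|\Sigma||\Theta|}{3\epsilon|\Sigma|R^{1/p}}=\frac{2}{3L\epsilon}\,R^{1/q}\ge\Gamma R^{1/q}.$$

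This completes the proof. ■

**Remark.** Lemma 3.2 is where the ice cream cone differs. For $p=2$ each nonzero word contributes exactly 1 to the sum in that lemma, so the error is never small.

### A related problem

Lewis [Lew78] showed that every $n$-dimensional subspace of $L_p$ or $L_q$ is the range of a projection of norm at most $n^\kappa$. The uniform approximation property [PR75] says that an operator of bounded norm can fix the subspace if its rank is allowed to be large enough in terms of $n$. Mascioni [Mas90] and Johnson and Pisier [JP91] proved that bounded norm can force rank of order $n^{p/2}$.

Our vectors $\boldsymbol\psi_\xi$ show that no polynomial rank brings the norm much below the square root of Lewis's bound. No complexity assumption is involved. The proof is a telescoping trace estimate in the manner of [Enf73].

**Theorem 3.3** *Fix a real $p>2$ and $\eta>0$, and let $X$ be $L_p[0,1]$ or $L_q[0,1]$. For all large $n$ there is an $n$-dimensional subspace $E\subset X$ with the following property. Every operator $P$ on $X$ that is the identity on $E$ and has rank at most $n^{\log\log n}$ satisfies*

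$$\|P\|\ge n^{\kappa/2-\eta}.$$

**Proof:** Take $m>\max(3/\kappa,\,3/\eta)$, and let $\ell$ be the largest integer with $4\cdot2^{2(\ell+\sqrt\ell)}\le n$. Then $|\Omega|\le n$ and $N=n^{1/2-o(1)}$. Let $\Xi$ be the set of states with register zero. By (9), $|\Xi|\ge2^{\ell\log^3\ell}$.

The space $X$ contains an isometric copy of $\ell_p(\Xi)$, respectively $\ell_q(\Xi)$, which is the range of a conditional expectation. Composing with this expectation increases neither rank nor norm. So we may work in the finite space.

Let $E$ be spanned by the functions $\xi\mapsto\boldsymbol\psi_\xi(s,t,\rho)$, one for each point of $\Omega$. Its dimension is at most $n$, and enlarging it to dimension $n$ preserves the conclusion.

Define the symmetric matrix

$$K(\xi,\xi')=|\Omega|^{-1}\boldsymbol\psi_\xi^T\boldsymbol\psi_{\xi'}.$$

Its columns lie in $E$, so $\operatorname{trace}(PK)=\operatorname{trace}K=|\Xi|$. Let $K_j$ keep the entries of $K$ for which $\xi$ and $\xi'$ agree in their first $j$ words, and be zero elsewhere. Thus $K_0=K$ and $K_M=I$.

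By Lemma 3.3,

$$|\Theta|\,K(\xi,\xi')=\mathbf f_{j,\xi}^T\mathbf f_{j,\xi'}+\mathbf f_{j,\xi}^T\mathbf n_{j,\xi'}.$$

The first term vanishes when the $j^{th}$ words differ, and the second vanishes when they agree.

Form matrices $Y$ and $Z$ with rows indexed by $\Xi$, and with one block of columns for each value of $(c_1,\dots,c_{j-1})$. Row $\xi$ of $Y$ has $\mathbf f_{j,\xi}$ in the block belonging to $\xi$, and zeros elsewhere. Row $\xi$ of $Z$ has $\mathbf n_{j,\xi}$ in that block, and zeros elsewhere. Then

$$|\Theta|(K_{j-1}-K_j)=YZ^T=ZY^T,$$

where the second equality holds by symmetry.

Taken over all entries, the $q$-norm of $Y$ is $(|\Xi||\Theta|)^{1/q}$, and the $p$-norm of $Z$ is at most $\epsilon(|\Xi||\Theta|)^{1/p}$. Apply Hölder's inequality to $\operatorname{trace}(Y^TPZ)$ in the case of $\ell_p$, and to $\operatorname{trace}(Z^TPY)$ in the case of $\ell_q$. In both cases

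$$|\operatorname{trace}P(K_{j-1}-K_j)|\le\epsilon\,|\Xi|\,\|P\|.$$

Sum over $j$, and use $|\operatorname{trace}P|\le\|P\|\operatorname{rank}P$. This gives

$$1\le\|P\|\Big(M\epsilon+\frac{\operatorname{rank}P}{|\Xi|}\Big).$$

Here $\operatorname{rank}P=2^{O(\ell\log\ell)}$, so the second term in parentheses is below $\epsilon$ for large $n$. Also $M=O(\log^4\ell)$. Therefore, for large $n$,

$$\|P\|\ge\frac1{(M+1)\epsilon}=n^{(\kappa-3/m)/2-o(1)}\ge n^{\kappa/2-\eta}.$$

■
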